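# Alternating Maximization Converges at a Tower Rate on Samples from Gaussian–Cauchy Spectral Mixture Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

CatBOX, a Bayesian optimization method for catalysis, pairs a Gaussian–Cauchy spectral mixture kernel with a search that changes some variables while holding the others fixed. We ask how such a search behaves on the functions that this kernel generates. A Cauchy component makes these functions as rough as Brownian motion, and roughness usually obstructs coordinate methods. We prove that here it accelerates them. Consider a sample on a box of dimension $d\ge2$, with finitely many categories, at least one Cauchy component, and positive interaction and Hamming weights. Almost surely, from every start, cyclic exact line searches interleaved with non-worsening categorical moves converge to one of finitely many coordinatewise maxima. Unless the first search lands on the limit, the errors satisfy $\varepsilon_{n+d-1}=\exp(-\varepsilon_n^{-1/2+o(1)})$. Accuracy $\varepsilon$ then takes $(d-1)\log^*(1/\varepsilon)+O(1)$ line searches, where $\log^*$ is the iterated logarithm and the $O(1)$ term depends on the run. The same holds for posterior samples given noisy data. The guarantee concerns coordinatewise maxima, not global ones.

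## 1 Introduction

Changing one factor at a time is a common way to tune an experiment, and it also appears inside Bayesian optimization (BO). Methods for mixed spaces alternate between categorical and continuous variables [1, 2]. Other methods restrict each search to a line [3], or maximize the acquisition function coordinate by coordinate when the kernel is not differentiable [4].

The CatBOX method of Zhao et al. [1] combines an alternating search with a new surrogate. It adds Cauchy components to the Gaussian spectral mixture of Wilson and Adams [5], and attaches a Hamming kernel through the composite construction of Ru et al. [6]. The Cauchy components are introduced to represent non-smooth responses. This raises a question about the two ingredients together: what does the roughness do to an alternating search?

Deterministic theory suggests that it does harm. Coordinate methods converge linearly on suitable smooth problems [7], and standard guarantees for non-smooth problems require the non-smooth part to be separable [8]. With three variables, exact coordinate searches can cycle even on a differentiable function [9]. The average-case analyses closest to our question treat best responses in finite games with independent payoff entries [10, 11], where there is no notion of distance to the limit. On the probabilistic side, the locations of Brownian extrema are known to be sensitive to noise [12]. In particular, Cator [13] used cone points to show that a fixed pair of imperfectly correlated Brownian motions shares no local maximizer. We know of no convergence rate for coordinate ascent on a rough Gaussian field.

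In this work, we determine that rate for the CatBOX prior with at least two continuous variables and exact line searches. It is faster than convergence of any fixed order, including Newton's. Eventually, every $d-1$ searches add one level to a tower of exponentials in the reciprocal error. The proof extends Cator's phenomenon to a quantitative separation that holds for all pairs of parallel lines at once. It then shows that the exponent in this separation is attained at every coordinatewise maximum.

## 2 Results

### 2.1 Overview of the model and the search

The search space is $[0,1]^d\times\mathcal X_u$, where $\mathcal X_u$ is a finite set of configurations of $U$ categorical factors. A single configuration is allowed. We absorb the factors $2\pi$ into the parameters and write $|\tau|=(|\tau_1|,\dots,|\tau_d|)$. The kernel of [1] is

$$
k=\lambda\,k_{gc}k_u+(1-\lambda)(k_{gc}+k_u),\tag{1}
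$$

$$
k_{gc}(\tau)=k_g(\tau)+\sum_{q=1}^{Q}w_q\,e^{-\gamma_q^\top|\tau|}\cos(\eta_q^\top\tau),\qquad
k_u(u,u')=\exp\Big(\frac1U\sum_{j=1}^U\beta_j\mathbf 1\{u_j=u'_j\}\Big).
$$

Here $\tau=x-x'$, and $k_g$ is any finite Gaussian spectral mixture, possibly zero.

**Standing assumptions.** We have $d\ge2$, $Q\ge1$ and $\lambda\in(0,1]$. All $w_q$, $\gamma_{qi}$ and $\beta_j$ are positive. The function $f$ is a continuous Gaussian process with kernel (1), whose mean is $C^2$ in $x\in\mathbb R^d$.

A *line* $\ell=(y,u)$ in direction $i$ is obtained by fixing the category $u$ and the other $d-1$ coordinates $y$. We write $f_\ell(s)$, $s\in[0,1]$, for the restriction of $f$, and $\mathcal M(\ell)$ for its set of maximizers. Lines with the same direction are *parallel*. Their distance is $\|y-y'\|$ if their categories agree and $1$ otherwise, where $\|\cdot\|$ is the maximum norm.

Let $\ell_i(z)$ be the line through $z=(x,u)$ in direction $i$. We call $z$ a *coordinatewise maximum* if $x_i\in\mathcal M(\ell_i(z))$ for every $i$.

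The *alternating search* repeats the following sweep.

1. For $i=1,\dots,d$ in turn, replace $x_i$ by any element of $\mathcal M(\ell_i(z))$.
2. Replace $u$ by any $u'$ with $f(x,u')\ge f(x,u)$, for example the best category in a Hamming trust region.

We denote by $z_n=(x^{(n)},u_n)$ the state just after the $n$-th line search.

### 2.2 Maximizers of neighbouring lines

For $\alpha\in(0,1/2)$, define the increasing functions

$$
\Phi_-(h)=\exp(-h^{-1/2-\alpha}),\qquad \Phi_+(h)=\exp(-h^{-1/2+\alpha}),\qquad \Phi_\pm(0)=0 .
$$

**Theorem 1.** Under the standing assumptions, almost surely, for every $\alpha\in(0,1/2)$ there is a random $h_0>0$ with the following properties.

**(a)** If $\ell,\ell'$ are parallel lines at distance $h$, then $|s-s'|\ge\Phi_-(\min(h,h_0))$ for all $s\in\mathcal M(\ell)$ and $s'\in\mathcal M(\ell')$. In particular, distinct parallel lines share no maximizer.

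**(b)** If $z^*$ is a coordinatewise maximum and $\ell$ is parallel to $\ell_i(z^*)$ at distance $h\le h_0$, then

$$
\Phi_-(h)\le|s-x_i^*|\le\Phi_+(h)\qquad\text{for all }s\in\mathcal M(\ell).
$$

Moreover, **(c)** there are only finitely many coordinatewise maxima.

The following heuristic explains the exponent. At distance $t$ from its maximizer, $f_\ell$ lies about $\sqrt t$ below its maximum. Each Cauchy component is a product over coordinates, so moving the line by $h$ changes this deficit by only about $\sqrt{ht}$. The ratio is $\sqrt h$ at every scale $t$. The maximizer can therefore move only at a scale where there is an accidental near-tie, and each dyadic scale contains one with probability about $\sqrt h$. The first such scale lies about $h^{-1/2}$ halvings down.

### 2.3 Convergence of the alternating search

Let $\log^*b$ be the number of applications of the natural logarithm needed to bring $b$ to at most $1$.

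**Theorem 2.** Under the standing assumptions, almost surely, the following hold for every run of the alternating search, whatever its starting point and choices.

**(a)** The category changes finitely often, and $z_n$ converges to a coordinatewise maximum $z^*$.

**(b)** If $z_1\ne z^*$, then $z_n\neq z^*$ for all $n$, and $\varepsilon_n=\|x^{(n)}-x^*\|$ satisfies

$$
\lim_{n\to\infty}\frac{\log\log(1/\varepsilon_{n+d-1})}{\log(1/\varepsilon_n)}=\frac12 .
$$

**(c)** If $z_1\neq z^*$, the number of line searches after which the error stays at most $\varepsilon$ is

$$
(d-1)\log^*(1/\varepsilon)+O(1)\qquad(\varepsilon\to0).
$$

The $O(1)$ term depends on the sample and the run.

By Theorem 1(c), the exception $z_1=z^*$ can occur only for starting points on finitely many lines.

For comparison, Gaussian components alone give smooth samples. Suppose that coordinate ascent on a $C^2$ function $F$ of two variables approaches an interior nondegenerate maximum with $F_{12}\ne0$, without reaching it. By the implicit function theorem, each sweep asymptotically multiplies the error by $F_{12}^2/(F_{11}F_{22})\in(0,1)$. The count is then of order $\log(1/\varepsilon)$. One Cauchy component of arbitrarily small weight replaces $\log$ by $\log^*$.

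### 2.4 Posterior samples and restarts

**Corollary 3.** Under the standing assumptions:

**(a)** Theorems 1 and 2 also hold for a posterior sample, given finitely many observations with independent Gaussian noise of positive variance.

**(b)** Almost surely, every global maximizer has a neighbourhood from which every run converges to it.

Part (a) covers the maximization step of Thompson sampling, with the hyperparameters held at their fitted values. Part (b) implies that a uniformly random restart reaches a global maximizer with positive, sample-dependent probability.

## 3 Discussion

The Cauchy kernel makes $f$ rough along every coordinate but nearly additive at small scales. The local additivity is familiar from the Brownian sheet [14]. Together, the two properties make coordinatewise maxima extremely stable: their sharp peaks resist the weak interaction between coordinates.

The results have three limits. First, they count exact line searches rather than function evaluations. For a single Brownian path, an $\varepsilon$-optimal value can be found with $O(\log^2(1/\varepsilon))$ evaluations [15], but we do not analyse that inner problem. Second, they are asymptotic. We give no bound on the random time at which the tower begins or on the number of coordinatewise maxima. Third, they concern sample paths on a fixed box, with the continuous variables searched one at a time. The expected-improvement surface and the moving continuous trust regions of [1] are not covered.

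The proofs use the product form of the Cauchy components. The rate for the isotropic exponential kernel, which is equally rough but not a product, is left open.

## 4 Methods

### 4.1 Problem statement and standard tools

The kernel (1) equals $A(u,u')k_{gc}(x-x')+(1-\lambda)k_u(u,u')$, where $A=\lambda k_u+1-\lambda$. The matrix $A$ is positive semidefinite with constant diagonal. Its off-diagonal entries are positive and strictly smaller than the diagonal. After rescaling $k_{gc}$, we may assume $A(u,u)=1$ and realize $f$ on $\mathbb R^d\times\mathcal X_u$ as

$$
f(x,u)=g(x,u)+\sum_{m=1}^{2Q}a_m(x)V_m(x,u).\tag{2}
$$

The fields $g,V_1,\dots,V_{2Q}$ are independent, and $g$ has $C^2$ paths. The $q$-th Cauchy component contributes the two coefficients $\sqrt{w_q}\cos(\eta_q^\top x)$ and $\sqrt{w_q}\sin(\eta_q^\top x)$. Each $V_m$ is a centred Ornstein–Uhlenbeck sheet with covariance $A(u,u')e^{-\gamma_m^\top|x-x'|}$, where $\gamma_m$ is the scale vector of its component.

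Put $\omega(t)=\sqrt{t(1+\log(1/t))}$, which increases on $[0,1]$. We use three standard facts; see [16] for the first two.

**(G) Dudley's bound and the Borell–TIS inequality.** Let $X$ be a continuous centred Gaussian process on a subset of $[-2,2]^n$. Suppose $\mathbb E(X_a-X_b)^2\le C\|a-b\|$ and $\mathbb EX_a^2\le Cv$, with $0<v\le1$. Then, for some $C'=C'(C,n)$ and all $\xi\ge0$,

$$
\mathbb P\big(\sup|X|>C'(\omega(v)+\xi\sqrt v)\big)\le2e^{-\xi^2}.
$$

**(S) Slepian's inequality.** Increasing the covariances of a centred Gaussian process, with the variances fixed, cannot decrease its probability of staying below a given barrier.

**(H) Girsanov's theorem with Hölder's inequality.** Let $B$ be a standard vector Brownian motion, and let $b$ be an adapted drift with $\int_0^1\|b\|_2^2\le\Lambda$. For $p>1$ and any measurable set $S$ of paths,

$$
\mathbb P\Big(B+\int b\in S\Big)\le e^{(p-1)\Lambda/2}\,\mathbb P(B\in S)^{1-1/p}.
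$$

### 4.2 Brownian structure along lines

For parallel lines, define the double increment

$$
\Box(\ell,\ell';s,s')=[f_{\ell'}(s)-f_{\ell'}(s')]-[f_\ell(s)-f_\ell(s')].
$$

The next lemma is the analogue of the Orey–Pruitt modulus for the Brownian sheet [17].

**Lemma 4.** There is an almost surely finite $M$ with the following properties in every category.

(i) On $[0,1]^d$, the fields $f$ and $V_m$ have modulus of continuity at most $M\omega$.

(ii) For parallel lines of that category at distance $h$, we have $|\Box(\ell,\ell';s,s')|\le M\omega(h|s-s'|)$.

(iii) On $[-1,2]^d$, we have $|V_m|\le M$ and $\|g\|_{C^2}\le M$.

*Proof.* Part (iii) follows from path regularity. The contribution of $g$ to (i) and (ii) is controlled by its $C^2$ norm.

Let $c_q(\tau)=e^{-\gamma_q^\top|\tau|}\cos(\eta_q^\top\tau)$. Suppose the lines have direction $\mathbf e_i$ and offset $\Delta\perp\mathbf e_i$, and put $t=|s-s'|$. The double increment of the sum in (2) has variance

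$$
4\sum_qw_q\,(1-c_q(\Delta))\,(1-c_q(t\mathbf e_i))\le Cht .
$$

For integers $a,b\ge0$, apply (G) to the double increments with $h\le2^{-a}$ and $t\le2^{-b}$. Take $v=2^{-a-b}$ and $\xi^2=\log(1/v)$. The failure probabilities $2v$ are summable over $(a,b)$, so Borel–Cantelli gives (ii). The same argument for ordinary increments gives (i). ∎

It suffices to prove almost sure statements on $\Omega_0=\{M\le M_0\}$ for each fixed integer $M_0$. From now on, constants $C,c>0$ may depend on $M_0$, $\alpha$, $d$ and the kernel.

**Lemma 5.** Put $\sigma_i^2=2\sum_qw_q\gamma_{qi}$. For fixed $z=(x,u)$ and $0\le t\le1$,

$$
f(x\pm t\mathbf e_i,u)-f(x,u)=\sigma_iB^\pm_{z,i}(t)+\int_0^tb^\pm_{z,i}(t')\,dt',
$$

where $|b^\pm_{z,i}|\le C$ on $\Omega_0$ and the following hold.

(i) The $2d$ processes $B^\pm_{z,i}$ form a standard Brownian motion, in a filtration to which the drifts are adapted.

(ii) If $x_i=x_i'$, then $(B^+_{z,i},B^+_{z',i})$ and $(B^-_{z,i},B^-_{z',i})$ are independent pairs. Each is a pair of standard Brownian motions with constant correlation $\chi\le1-c\operatorname{dist}(\ell_i(z),\ell_i(z'))$.

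*Proof.* Define

$$
W^\pm_{m,z,i}(t)=(2\gamma_{mi})^{-1/2}\Big[V_m(x\pm t\mathbf e_i,u)-V_m(x,u)+\gamma_{mi}\int_0^tV_m(x\pm t'\mathbf e_i,u)\,dt'\Big].
$$

The stationary Ornstein–Uhlenbeck process is Markov and reversible. Hence $W^+_{m,z,i}$ and $W^-_{m,z,i}$ are standard Brownian motions, independent of each other and of $V_m(z)$.

The covariance of $V_m$ is a product. These two processes are therefore uncorrelated with $V_m$ on the whole hyperplane $\{x':x'_i=x_i\}$, which contains the other lines through $z$. It follows that, for fixed $z$, all the $W^\pm_{m,z,i}$ are mutually independent. They are also independent of $g$ and the values $V_m(z)$, which we place in the initial $\sigma$-field.

The product rule applied to (2) gives the decomposition, with

$$
\sigma_iB^\pm_{z,i}(t)=\sum_m\sqrt{2\gamma_{mi}}\int_0^ta_m(x\pm t'\mathbf e_i)\,dW^\pm_{m,z,i}(t'),
$$

$$
b^\pm_{z,i}=\pm\partial_ig+\sum_m(\pm\partial_ia_m-\gamma_{mi}a_m)V_m .
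$$

The drift is evaluated along the line. Since $\sum_m2\gamma_{mi}a_m^2=\sigma_i^2$, part (i) follows.

For (ii), replacing one copy of $z$ by $z'$ multiplies each covariance between the $W$ processes by $A(u,u')e^{-\gamma_m^\top|x-x'|}$. Opposite signs thus remain independent, and equal signs have correlation

$$
\chi=A(u,u')\,\frac{\sum_qw_q\gamma_{qi}\,c_q(x-x')}{\sum_qw_q\gamma_{qi}}.
$$

This is at most $1-c\|x-x'\|$ if $u=u'$, and at most $A(u,u')<1$ otherwise. ∎

### 4.3 Separation of maximizers

We need a wedge estimate in the style of Spitzer [18], uniform in the angle and stable under a square-root barrier.

**Lemma 6.** Let $L$ be sufficiently large, $\kappa=e^{-L}$, $\delta=L\sqrt\kappa$ and $L^{-2}\le\phi\le1$. Put $\nu=\pi/(2\pi-\phi)<0.6$. If $B,B'$ are standard Brownian motions with constant correlation at most $\cos\phi$, then for $0\le T\le1$,

$$
\mathbb P\big(\max(B(t),B'(t))\le\delta+\sqrt t/L\ \text{ for all }t\le T\big)\le L^6\Big(\frac{\kappa}{T\vee\kappa}\Big)^{\nu}.
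$$

*Proof.* Assume $T\ge\kappa$, since otherwise the bound is trivial. By (S), we may take the correlation to be $\cos\phi$. Then

$$
\max(B,B')=X_1\cos(\phi/2)+|X_2|\sin(\phi/2)
$$

for independent standard Brownian motions $X_1,X_2$.

First consider the constant barrier $2\delta$. Staying below it means that the planar Brownian motion $Z=2\delta/\cos(\phi/2)-X_1+\mathrm iX_2$ stays in the wedge $|\arg\zeta|\le(\pi-\phi)/2$. On this wedge, $2\nu|\arg\zeta|\le\pi/2-\phi/4$. The harmonic function $\operatorname{Re}\zeta^{2\nu}$ is therefore at least $(\phi/8)|\zeta|^{2\nu}$ there.

Let $R=\sqrt T/L$, and note that $0<Z(0)\le3\delta$. By optional stopping, $Z$ reaches radius $R$ before leaving the wedge with probability at most $8\phi^{-1}(3\delta/R)^{2\nu}$. It stays within radius $R$ up to time $T$ with probability at most $2e^{-\pi^2T/(8R^2)}\le2e^{-L^2}$. The probability for the constant barrier is thus at most $L^5(\kappa/T)^\nu$.

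The actual barrier is at most $2\delta+\psi(t)$, where $\psi(t)=(\sqrt t-\sqrt\kappa)_+/L$. Shifting $X_1$ by $\psi/\cos(\phi/2)$ costs energy

$$
\Lambda\le\frac{\log(1/\kappa)}{4L^2\cos^2(\phi/2)}\le\frac1L .
$$

Apply (H) with $p=L$. Since $(\kappa/T)^{-\nu/L}\le e$, this increases the bound by a factor of at most $e^{3/2}$. ∎

**Proposition 7.** Fix $\alpha\in(0,1/2)$. Almost surely, the following holds for all sufficiently small dyadic $\rho$. If $\ell,\ell'$ are parallel lines at distance at least $\rho$, then

$$
|s-s'|>\exp(-\rho^{-1/2-\alpha})\qquad\text{for all }s\in\mathcal M(\ell),\ s'\in\mathcal M(\ell').
$$

*Proof.* Put $L=\rho^{-1/2-\alpha}$, and take $\kappa$ and $\delta$ from Lemma 6. Suppose that, on $\Omega_0$, two such maximizers satisfy $|s-s'|\le\kappa$.

Choose $s_0\in\kappa\mathbb Z\cap[0,1]$ within $2\kappa$ of both. Keeping their categories, round the fixed coordinates of $\ell$ and $\ell'$ down to the grid $L^{-4}\mathbb Z$. Since $L^{-4}\le\rho^2$, the rounded lines are at distance at least $\rho/2$.

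Let $\bar\ell$ be either rounded line. Whenever $s_0\pm t\in[0,1]$, Lemma 4 gives

$$
f_{\bar\ell}(s_0\pm t)-f_{\bar\ell}(s_0)\le M_0\,\omega(2\kappa)+M_0\,\omega(L^{-4}t)\le C\sqrt{\kappa L}+CL^{-3/2}\sqrt t .
$$

The last inequality follows by treating $t\le\kappa$ and $t>\kappa$ separately. For $t\le L^{-3}$, the integrated drift in Lemma 5 is also at most $CL^{-3/2}\sqrt t$ in absolute value.

For small $\rho$, the Brownian motions of both rounded lines, based at $s_0$, therefore stay below $\delta+\sqrt t/L$. They do so up to time $T_-=\min(s_0,L^{-3})$ on the left and $T_+=\min(1-s_0,L^{-3})$ on the right.

By Lemma 5(ii), the two sides are independent, and the correlation is at most $\cos\phi$ for $\phi=c\sqrt\rho$. This $\phi$ lies in $[L^{-2},1]$ when $\rho$ is small. For fixed rounded lines and fixed $s_0$, Lemma 6 bounds the probability of this event by

$$
L^{16}\,\kappa^{2\nu}\,\big[(s_0\vee\kappa)\,((1-s_0)\vee\kappa)\big]^{-\nu}.
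$$

Because $\nu<0.6$, the sum over $s_0$ is at most $CL^{16}\kappa^{2\nu-1}$. There are at most $CL^{8(d-1)}$ pairs of rounded lines, and $2\nu-1\ge\phi/(2\pi)$. The total probability of a violation on $\Omega_0$ is thus at most

$$
L^Ce^{-\phi L/(2\pi)}\le\rho^{-C}\exp(-c\rho^{-\alpha}).
$$

This is summable over dyadic $\rho$, and Borel–Cantelli completes the proof. ∎

### 4.4 Stability at coordinatewise maxima

A line may well have two distant maximizers. The task is to exclude ties and near-ties on the random lines that pass through coordinatewise maxima.

In this subsection, $\rho$ is small and dyadic, and

$$
L=\rho^{-1/2+\alpha},\qquad\kappa=e^{-L},\qquad\theta=\sqrt\rho\,\log^2(1/\rho),\qquad G=\rho\mathbb Z\cap[0,1].
$$

For a continuous function $F$ on $[0,1]$, let $s_F$ be its smallest maximizer, and put

$$
N(F)=\{s\in G:F(s)\ge\max F-\theta\}.
$$

Call $F$ *blunt* if some $s$ with $|s-s_F|\ge\kappa$ satisfies $F(s)\ge\max F-\theta\sqrt{|s-s_F|}$. Both notions depend only on the increments of $F$.

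**Lemma 8.** If $F$ is $\sigma_i$ times a standard Brownian motion, then

$$
\mathbb E|N(F)|^2\le C\log^{10}(1/\rho),\qquad\mathbb P(F\text{ is blunt})\le C\theta L .
$$

*Proof.* We use the fact that

$$
\sum_{j+l=n,\ j,l\ge0}(j\vee1)^{-1/2}(l\vee1)^{-1/2}\le C\quad\text{uniformly in }n.\tag{3}
$$

Suppose that $s\le s'$ both lie in $N(F)$. Then three independent events occur:

- On $[0,s]$, we have $F\le F(s)+\theta$.
- On $[s',1]$, we have $F\le F(s')+\theta$.
- On $[s,s']$, we have $F\le F(s)+\theta$, and also $F(s')\ge F(s)-\theta$.

By the reflection principle, their probabilities are at most

$$
\frac{C\theta}{\sqrt{s\vee\rho}},\qquad\frac{C\theta}{\sqrt{(1-s')\vee\rho}},\qquad\frac{C\theta^3}{((s'-s)\vee\rho)^{3/2}}.
$$

Sum first with $s'-s$ fixed, using (3), and then over $s'-s$. The result is at most $C(\theta/\sqrt\rho)^5$, which proves the first bound.

For the second bound, suppose that $s$ witnesses bluntness. Choose a dyadic $r\in[\kappa/2,1/2]$ with $r\le|s-s_F|\le2r$. Some interval $J=[s_0,s_0+r/2]$, with $s_0\in(r/2)\mathbb Z$, lies between $s$ and $s_F$.

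Let $P$ and $P'$ be the increment processes of $F$ running outward from the left and right ends of $J$. They are independent of each other and of the increment over $J$. On each side of $J$, some point within distance $2r$ has value at least $\max F-\theta\sqrt{2r}$. This has two consequences:

1. $\max P\le\max_{t\le2r}P(t)+\theta\sqrt{2r}$, and likewise for $P'$.
2. The increment over $J$ is within $\theta\sqrt{2r}$ of $\max P-\max P'$.

Given $P$ and $P'$, the second event has probability at most $C\theta$, since that increment has standard deviation $\sigma_i\sqrt{r/2}$.

The condition on $P$ has probability at most $C\sqrt{r/(s_0\vee r)}$. This is trivial if $s_0<4r$. Otherwise, condition on $P$ up to time $2r$ and apply the reflection principle to its continuation. The continuation must stay below $\max_{t\le2r}P(t)-P(2r)+\theta\sqrt{2r}$, a level with mean at most $C\sqrt r$. The same bound holds for $P'$, with $1-s_0-r/2$ in place of $s_0$.

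By (3), the sum over $J$ is at most $C\theta$. There are at most $CL$ values of $r$. ∎

Call $z=(x,u)\in G^d\times\mathcal X_u$ a *candidate* if $x_j\in N(f_{\ell_j(z)})$ for every $j$.

**Lemma 9.** Almost surely, for all sufficiently small dyadic $\rho$, the function $f_{\ell_i(z)}$ is not blunt for any candidate $z$ and any direction $i$.

*Proof.* Fix $u$ and $i$. Let $E_x$ be the event that $(x,u)$ is a candidate whose line in direction $i$ is blunt.

Let $q_x$ be the probability of the same event when the $d$ line restrictions are replaced by independent Brownian motions $F_j$ of variance rates $\sigma_j^2$. Lemma 8, Cauchy–Schwarz and $\theta L=\rho^\alpha\log^2(1/\rho)$ give, for small $\rho$,

$$
\sum_{x\in G^d}q_x=\mathbb E\big[|N(F_i)|\,\mathbf 1\{F_i\text{ blunt}\}\big]\prod_{j\ne i}\mathbb E|N(F_j)|\le\rho^{\alpha/3}.
$$

Truncate the drifts in Lemma 5 at their bound on $\Omega_0$. This preserves adaptedness and changes nothing on $\Omega_0$. By Lemma 5(i) and (H),

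$$
\mathbb P(E_x\cap\Omega_0)\le C_p\,q_x^{1-1/p},
$$

uniformly in $x$. Hölder's inequality for the sum now yields

$$
\sum_x\mathbb P(E_x\cap\Omega_0)\le C_p\,(2/\rho)^{d/p}\,\rho^{(\alpha/3)(1-1/p)}.
$$

For a sufficiently large fixed $p$, this is $O(\rho^{\alpha/4})$. Apply Borel–Cantelli. ∎

The uniform modulus in Lemma 4(ii) is too weak to give the exponent $1/2$. The next lemma improves it at the maximizer of a grid line.

**Lemma 10.** Almost surely, the following holds for all sufficiently small dyadic $\rho$. Let $\ell=(y,u)$ have $y\in G^{d-1}$, and let $s_\ell$ be the smallest maximizer of $f_\ell$. For every parallel line $\ell'$ within distance $2\rho$,

$$
|\Box(\ell,\ell';s,s_\ell)|\le\theta\sqrt{|s-s_\ell|}\qquad\text{whenever }|s-s_\ell|\ge\kappa .
$$

*Proof.* Suppress $u$, and write points as $(y+\Delta,s)$. Put $\pi_m(\Delta)=e^{-\gamma_m^\top|\Delta|}$ and

$$
\widetilde V_m(\Delta,s)=V_m(y+\Delta,s)-\pi_m(\Delta)V_m(y,s).
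$$

By the product covariance, these fields are independent of $g$ and of all the $V_m(y,\cdot)$. They are therefore independent of $s_\ell$. The covariance of $\widetilde V_m$ is

$$
\big[\pi_m(\Delta-\Delta')-\pi_m(\Delta)\pi_m(\Delta')\big]\,e^{-\gamma_{mi}|s-s'|}.
$$

Condition on $s_\ell$. For dyadic $r\in[\kappa,1]$, consider

$$
X(a,b)=\frac{\widetilde V_m(\rho a,s_\ell+rb)-\widetilde V_m(\rho a,s_\ell)}{\sqrt{\rho r}},\qquad\|a\|\le2,\ |b|\le1 .
$$

The covariance formula shows that $X$ satisfies (G) with $v=1$, uniformly in $\rho$, $r$ and $s_\ell$. Thus $\sup|X|\le C\log(1/\rho)$, except with probability $2e^{-\log^2(1/\rho)}$. There are at most $CL\rho^{-(d-1)}$ choices of $(\ell,m,r)$. By Borel–Cantelli, this bound eventually holds for all of them.

For $\ell'=(y+\Delta,u)$, equation (2) gives

$$
f_{\ell'}(s)-f_\ell(s)=g(y+\Delta,s)-g(y,s)+\sum_m\tilde a_m(s)V_m(y,s)+\sum_ma_m(y+\Delta,s)\widetilde V_m(\Delta,s),
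$$

where $\tilde a_m(s)=a_m(y+\Delta,s)\pi_m(\Delta)-a_m(y,s)$. Both $\tilde a_m$ and its derivative are $O(\rho)$. On $\Omega_0$, we also have $|\widetilde V_m|\le C\omega(\rho)$.

Take the increment between $s_\ell$ and $s$, and put $t=|s-s_\ell|\ge\kappa$. We obtain

$$
|\Box|\le C\big[\rho t+\rho\,\omega(t)+t\,\omega(\rho)+\sqrt{\rho t}\,\log(1/\rho)\big].
$$

Since $\log(1/t)\le L\le\rho^{-1/2}$, this is at most $C\sqrt{\rho t}\log(1/\rho)$. For small $\rho$, it is less than $\theta\sqrt t$. ∎

**Proposition 11.** Fix $\alpha\in(0,1/2)$. Almost surely, the following holds for all sufficiently small dyadic $\rho$. If $z^*$ is a coordinatewise maximum and $\ell'$ is parallel to $\ell_i(z^*)$ within distance $\rho$, then

$$
|s-x_i^*|\le2\exp(-\rho^{-1/2+\alpha})\qquad\text{for all }s\in\mathcal M(\ell').
$$

*Proof.* Choose $z=(x,u^*)$ with $x\in G^d$ and $\|x-x^*\|\le\rho$. On $\Omega_0$, for every $j$ and all small $\rho$,

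$$
\max f_{\ell_j(z)}\le f(z^*)+M_0\,\omega(\rho)\le f(z)+2M_0\,\omega(\rho)\le f(z)+\theta .
$$

So $z$ is a candidate. By Lemma 9, the restriction to $\ell=\ell_i(z)$ is not blunt.

The line $\ell'$ is within $2\rho$ of $\ell$. For $|s-s_\ell|\ge\kappa$, Lemma 10 gives

$$
f_{\ell'}(s)-f_{\ell'}(s_\ell)\le f_\ell(s)-f_\ell(s_\ell)+\theta\sqrt{|s-s_\ell|}<0 .
$$

Every maximizer of $f_{\ell'}$ is therefore within $\kappa$ of $s_\ell$. The same applies to the line $\ell_i(z^*)$, so $x_i^*$ is also within $\kappa$ of $s_\ell$. ∎

### 4.5 Proofs of the main results

**Proof of Theorem 1.** It suffices to treat rational $\alpha$. For (a), apply Proposition 7 with $\alpha/2$ and a dyadic $\rho\in(h'/2,h']$, where $h'=\min(h,h_0)$. This also gives the lower bound in (b).

For the upper bound in (b), apply Proposition 11 with $\alpha/2$ and a dyadic $\rho\in[h,2h)$. If $h=0$, let $\rho\to0$. We may shrink $h_0$ so that $\Phi_+(h)\le h/2$ for all $h\le h_0$.

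Suppose two coordinatewise maxima in one category are at distance $h\le h_0$. Applying (b) in each direction gives $h\le\Phi_+(h)\le h/2$, so $h=0$. Thus distinct coordinatewise maxima in a category are more than $h_0$ apart, which proves (c). ∎

**Proof of Theorem 2.** Let $\ell^{(n)}$ be the $n$-th searched line, $i_n$ its direction, and $s_n$ the chosen maximizer.

*(a)* The values $f(z_n)$ are nondecreasing and bounded. Coordinate $i_n$ still equals $s_n$ just before search $n+d$. Hence

$$
0\le\max f_{\ell^{(n+d)}}-f_{\ell^{(n+d)}}(s_n)\le f(z_{n+d})-f(z_n)\longrightarrow0 .
$$

Suppose that $\operatorname{dist}(\ell^{(n)},\ell^{(n+d)})$ does not tend to zero. By compactness, along a subsequence these lines converge to two distinct parallel lines, and $s_n$ converges to a maximizer of both. This contradicts Theorem 1(a).

Between searches $n$ and $n+d$, there is exactly one categorical move and one update of each other coordinate. Since $d\ge2$, it follows that the category is eventually constant and that $\|x^{(n+1)}-x^{(n)}\|\to0$.

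Every cluster point is then a limit of $d$ consecutive iterates, so it is a coordinatewise maximum. The cluster set of a bounded sequence with vanishing steps is connected. By Theorem 1(c), it is a single point $z^*$.

*(b)* Suppose $z_n=z^*$ with $n\ge2$. Coordinate $i_{n-1}$ has not changed since search $n-1$. So $\ell^{(n-1)}$ and $\ell_{i_{n-1}}(z^*)$ share the maximizer $s_{n-1}$. By Theorem 1(a), the lines coincide, and $z_{n-1}=z^*$. Backward induction gives $z_1=z^*$.

Now assume $z_1\ne z^*$, so that $\varepsilon_n>0$ for all large $n$. Put

$$
h_n=\operatorname{dist}(\ell^{(n)},\ell_{i_n}(z^*)),\qquad\delta_n=|s_n-x^*_{i_n}|.
$$

For fixed $\alpha$ and large $n$, Theorem 1(b) gives $\Phi_-(h_n)\le\delta_n\le\Phi_+(h_n)\le h_n$. Consequently $\varepsilon_n=h_n$, and $\varepsilon_{n+1}=h_{n+1}\le\varepsilon_n$.

The coordinates held fixed in search $n+d-1$ were set in searches $n,\dots,n+d-2$. Thus $\varepsilon_{n+d-1}=\max(\delta_n,\dots,\delta_{n+d-2})$, and monotonicity gives

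$$
\Phi_-(\varepsilon_n)\le\varepsilon_{n+d-1}\le\Phi_+(\varepsilon_n).\tag{4}
$$

Since $\alpha$ is arbitrary, the stated limit follows.

*(c)* Take $\alpha=1/4$ and a large $n_0$, and put $b_m=1/\varepsilon_{n_0+m(d-1)}$. By (4),

$$
\exp(b_m^{1/4})\le b_{m+1}\le\exp(b_m).
$$

The upper bound gives $\log^*b_m\le m+O(1)$. For the reverse inequality, $\tilde b_m=b_m^{1/4}/8$ satisfies $\tilde b_{m+1}\ge e^{2\tilde b_m}/8\ge e^{\tilde b_m}$ once $\tilde b_m\ge\log8$. Hence $\log^*b_m=m+O(1)$. The count follows because $\varepsilon_n$ is eventually nonincreasing. ∎

**Proof of Corollary 3.** *(a)* The posterior is the prior reweighted by a bounded likelihood. Every event of prior probability one therefore has posterior probability one.

*(b)* Let $(x^*,u^*)$ be a global maximizer. For $u\ne u^*$, we have $f(x^*,u)<f(x^*,u^*)$, since otherwise two distinct parallel lines would share a maximizer. By continuity, $f(x,u)<f(x,u^*)$ for all $u\ne u^*$ and all $x$ in a small ball around $x^*$.

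Take the radius of this ball to be at most $h_0$. By Theorem 1(b), line searches started in the ball and in category $u^*$ remain in the ball, and no categorical move is possible. Each sweep at least halves the distance to $x^*$. ∎
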